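# What the Mnet Selects from a Run of Correlated Predictors: Sturmian Patterns and a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Mnet adds a ridge term to the minimax concave penalty so that correlated predictors will be selected together. We determine what its global minimizer selects from long runs of nearly equally important predictors with autoregressive correlation, when the signal is of the order of the penalty level and $p$ may far exceed $n$. In the nonconvex regimes that we treat, the selected variables are spread as evenly as possible: they form a Sturmian sequence. The limiting power is a complete devil's staircase in the signal strength. It is continuous, has a plateau at every rational value, and rises only on a set of Hausdorff dimension zero.

*Key words and phrases:* Best subset selection, correlated predictors, grouping effect, minimax concave penalty, power, ridge regression.

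## 1. Introduction

Huang, Breheny, Lee, Ma and Zhang (2016) combined the minimax concave penalty (MCP) of Zhang (2010) with a ridge penalty, in order to obtain the grouping effect of the elastic net (Zou and Hastie (2005)). They gave conditions under which their estimator, the Mnet, selects every important variable, and they studied its power by simulation. We ask what happens when the signal is too weak for all members of a long correlated group to be kept. How many does the Mnet keep, and which ones?

Selection theory for concave penalties and best subsets mainly concerns exact recovery; see Zhang (2010), Loh and Wainwright (2017), Roy, Tewari and Zhu (2023) and Gao and Aragam (2025). Sharp results on partial recovery are known for the Lasso with independent predictors (Su, Bogdan and Candès (2017)) and for several methods when predictors are correlated in pairs (Ke and Wang (2022)). We obtain the exact limiting power, and the whole local law of the selected set, for a nonconvex estimator on a chain of correlated predictors. We know of no earlier result of this kind. It covers ridge-penalized best subset selection (She (2012), Xie and Deng (2020)) at every positive autoregressive correlation and every positive ridge level.

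The closest mathematics lies outside variable selection. Evenly spread configurations minimize convex repulsive pair energies (Hubbard (1978), Pokrovsky and Uimin (1978)), and related models have devil's staircases (Bak and Bruinsma (1982), Aubry (1983)). Such configurations are also optimal in queueing (Hajek (1985)) and in scheduling the observations of a Kalman filter (Dance and Silander (2019)). In our problem all coefficients are refitted when the support changes, so the criterion is not a pair energy of the support. The main new step, Lemma 4, deals with this. The calibration in Lemma 1 is a standard device of ergodic optimization (Bousch (2000), Jenkinson (2019)), and the idea of ordering minimizers comes from Aubry–Mather theory.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are given at the end.

## 2. The Mnet estimator and the grouping effect

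Let $Y=X\beta^o+\varepsilon$, where the columns of the $n\times p$ matrix $X$ satisfy $\|X_j\|^2=n$. An Mnet estimator $\hat\beta$ is any global minimizer of
$$M(b)=\frac1{2n}\|Y-Xb\|^2+\sum_{j=1}^p\rho(|b_j|)+\frac{\lambda_2}2\|b\|^2,\qquad \rho(a)=\int_0^a(\lambda_1-u/\gamma)_+\,du .$$
We assume throughout that $0<\gamma\lambda_2<1$, so that the combined penalty is nonconvex. Put
$$\tau=\sqrt{\gamma\lambda_2}<1,\qquad t=\sqrt{\gamma/\lambda_2}>\gamma .$$
If $\gamma(1+\lambda_2)<1$, then $M$ is strictly concave in $b_j$ on $(0,\gamma\lambda_1)$ and on $(-\gamma\lambda_1,0)$. The Mnet is then ridge-penalized best subset selection with price $\gamma\lambda_1^2/2$ per variable; compare Dong, Chen and Linderoth (2015).

**Proposition 1.** *Suppose all columns equal $X_1$ and $Y=\lambda_1(kt+\tau)X_1$ for an integer $0<k<p$. The minimizers of $M$ are exactly the vectors with $k$ entries equal to $\lambda_1t$ and all other entries zero.*

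The grouping inequality derived in the supplement of Huang et al. (2016) gives identical columns identical coefficients, so it cannot hold when $\gamma\lambda_2<1$. We now describe what takes its place.

## 3. Variable selection accuracy: Limiting results

Fix $r\in(0,1)$, and write
$$\Sigma_{jk}=r^{|j-k|},\qquad \kappa=1-r^2,\qquad K=\frac{1+r}{1-r}.$$

### 3.1. The power curve

For $\delta\in[0,1]$, the *Sturmian law* $\pi_\delta$ is the law of the binary sequence
$$w_j=\lfloor (j+1)\delta+V\rfloor-\lfloor j\delta+V\rfloor,\qquad j\in\mathbb Z,$$
where $V$ is uniform on $[0,1)$. It is stationary with density $\delta$. For example, $\pi_{2/5}$ repeats the word $10100$. Irrational densities give aperiodic sequences.

For $w\in\{0,1\}^{\mathbb Z}$, let $u(w)$ be the bounded solution of
$$u_j=\frac{\kappa+r(u_{j-1}+u_{j+1})}{1+r^2+\kappa w_j/\lambda_2}.\tag{1}$$
The right side is a contraction in the supremum norm, with factor $\vartheta=2r/(1+r^2)$. Hence $u(w)$ is unique and positive, and each coordinate is continuous in $w$. Define
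$$\Phi(\delta)=E_{\pi_\delta}u_0(w),\qquad D(s)=\operatorname*{argmin}_{0\le\delta\le1}\{s^2\Phi(\delta)+\delta\},\quad s>0 .$$

**Theorem 1.** *Let $r\in(0,1)$ and $\lambda_2>0$.*

*(i) The minimizer $D(s)$ is unique, continuous and nondecreasing in $s$. Among all stationary binary laws, $\pi_{D(s)}$ is the unique minimizer of $E\{s^2u_0(w)+w_0\}$.*

*(ii) $D(s)=0$ exactly when $s\le s_0$, and $D(s)=1$ exactly when $s\ge s_1$, where*
$$s_0^2=\frac{1+\lambda_2}{K^2},\qquad s_1^2=\frac{(1+\lambda_2/K)^2}{\lambda_2}\Big\{1-\frac1{\sqrt{(1+\lambda_2/K)(1+\lambda_2K)}}\Big\}.$$

*(iii) $D$ takes every rational value in $[0,1]$ on an interval of positive length.*

*(iv) The set of $s$ for which $D(s)$ is irrational has Hausdorff dimension zero.*

*(v) As $r\to1$, $D(s)\to\min(1,s\sqrt{\lambda_2})$.*

### 3.2. The selected set

Let $\mathcal O=\{j:\beta_j^o\ne0\}$, $d=|\mathcal O|$ and $\hat w_j=1\{\hat\beta_j\neq0\}$. Vectors are extended by zero outside $\{1,\dots,p\}$. Let $S_1$ and $S_0$ be the numbers of true and false selections, so that the power is $S_1/d$. We keep $r,\gamma,\lambda_2$ fixed as $n\to\infty$ and assume the following.

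**(A1)** $\zeta_n=\max_{|J|\le2d}\|(X'X/n-\Sigma)_{JJ}\|\to0$, in operator norm.

**(A2)** The errors are independent $N(0,\sigma^2)$, and $\lambda_1\ge(4\sigma/\tau)\sqrt{\log p/n}$.

**(A3)** $d\to\infty$ and $\sum_j|\beta^o_{j+1}-\beta^o_j|=o(d\lambda_1)$. There are constants $0<\mu_*\le\mu^*$ with $\mu_*\le|\beta_j^o|/\lambda_1\le\mu^*$ on $\mathcal O$.

**(A4)** Either (a) $\gamma(1+\lambda_2)<1$, or (b) $\mu_*\ge C_0(1-r)$, where $C_0=C_0(\gamma,\lambda_2)$ is the constant in Lemma 3.

Condition (A1) holds in probability for independent $N(0,\Sigma)$ rows, after standardization, when $d\log p/n\to0$. Condition (A3) says that the important variables come in long runs along which the coefficients vary slowly.

**Theorem 2.** *Assume (A1)–(A4), and put $\delta_j=D\big(|\beta^o_j|/(\lambda_1\sqrt\gamma)\big)$. For any choice of global minimizer and every fixed word $\alpha\in\{0,1\}^\ell$,*
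$$\frac1d\sum_{j\in\mathcal O}\Big[1\{(\hat w_j,\dots,\hat w_{j+\ell-1})=\alpha\}-\pi_{\delta_j}(\alpha)\Big]\to0\qquad\text{and}\qquad \frac{S_0}d\to0$$
*in probability. In particular, if every nonzero coefficient has size $s\lambda_1\sqrt\gamma$, the power converges to $D(s)$, and the false discovery proportion converges to zero when $s>s_0$.*

Thus, when $0<D(s)<1$, almost all gaps between selected variables equal $\lfloor1/D(s)\rfloor$ or $\lceil1/D(s)\rceil$. When $D(s)\le1/2$, two neighbors are almost never selected together, even if their true coefficients agree and their correlation is close to one.

## 4. Discussion

The staircase is created by the ridge term. Without it, the population gain from a support $S$ inside an infinite run is proportional to
$$\mathbf 1'\Sigma_{SS}^{-1}\mathbf 1=1+\sum_i\frac{1-r^{k_i}}{1+r^{k_i}},$$
where the $k_i$ are the gaps of $S$. The gaps do not interact, so apart from ties the best density for subset selection is $0$ or the reciprocal of an integer. Any positive $\lambda_2$ couples the gaps and opens a plateau at every rational number.

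Under (A4a) there is no restriction on $r$ or $\mu_*$. The customary choice $\gamma=3$ falls under (A4b). We have not evaluated $C_0$, so that case is informative for strong correlation: by Theorem 1(v), it covers any given positive power once $r$ is close enough to one. We do not treat $\gamma(1+\lambda_2)\ge1$ with signals below $C_0(1-r)\lambda_1$. The results concern the global minimizer, which coordinate descent need not find.

## Proofs

By rescaling $Y$ and $b$ we take $\lambda_1=1$. Let $\phi(a)=\rho(|a|)+\lambda_2a^2/2$ and $\chi(a)=\phi(a)-\tau a$. Direct calculation gives
$$\chi(a)\le\tfrac{\lambda_2}2(a-t)^2\ \text{ with equality for }a\ge\gamma,\qquad \chi(a)\ge c|a|\ \text{ for }a\le\gamma,\tag{2}$$
where $c=\min\{(1-\tau)^2/2,\,2\tau\}$. In particular $\phi(a)\ge\tau|a|$, and $\chi$ vanishes only at $0$ and $t$.

**Proof of Proposition 1.** Up to a constant, $M(b)=\frac12(\sum_jb_j-kt)^2+\sum_j\chi(b_j)$. The claim follows from (2). □

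The theorems rest on four lemmas about an infinite run with constant coefficient $\mu>0$. A *path* is a sequence $(v_j,b_j)$ with
$$v_j=rv_{j-1}+b_j-\mu .$$
Its $j$th step costs $c_j=\phi(b_j)+\kappa v_j^2/2$. Let $e=e(\mu)$ be the infimum of the average cost over periodic paths.

For a bounded sequence $b\in\mathbb R^{\mathbb Z}$ put
$$v_j=\sum_{i\ge0}r^i(b_{j-i}-\mu),\qquad \tilde v_j=\sum_{i\ge0}r^i(b_{j+i}-\mu),\qquad z_j=\sum_{i\in\mathbb Z}r^{|i|}(\mu-b_{j+i}).$$
Then
$$z_j-rz_{j+1}=-\kappa v_j,\qquad (1+r^2)z_j-r(z_{j-1}+z_{j+1})=\kappa(\mu-b_j).\tag{3}$$
If $b$ is also stationary, then
$$\kappa Ev_0^2=\kappa E\tilde v_0^2=E(\mu-b_0)z_0.\tag{4}$$

**Lemma 1.** *There is a bounded continuous function $W$ such that every step of every path satisfies*
$$R_j:=c_j-e+W(v_j)-W(v_{j-1})\ge0 .$$

*Proof.* Let $W(v)$ be the infimum of $\sum_{j=1}^N(c_j-e)$ over $N\ge0$ and paths with $v_0=v$. Then $W\le0$, and prepending a step proves the inequality once $W$ is known to be finite.

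Call an index $j\ge1$ central if $\kappa v_j^2/2\le e$. At all other indices $c_j>e$. If there are central indices, let $i$ and $l$ be the first and the last. The steps $i+1,\dots,l$, followed by one step of bounded cost from $v_l$ to $v_i$, form a periodic path. Hence their total of $c_j-e$ is bounded below by a constant. Since $c_i-e\ge-e$, $W$ is bounded below.

Finally, $W(v)-v^2/2$ is a finite infimum of concave functions, so it is continuous. □

Define $\tilde R_j$ in the same way for the reversed path, whose step from $\tilde v_{j+1}$ to $\tilde v_j$ uses $b_j$. A bounded sequence $b$ is a *ground state* if $R_j=\tilde R_j=0$ for all $j$. Let $Z$ be the set of ground states.

The equation $R_j=0$ bounds $c_j$ by a constant, and therefore bounds $b_j$ and $v_j$. So $Z$ is compact in the product topology. It is invariant under shifts and reversal. For any stationary path,
$$Ec_0-e=ER_0\ge0.\tag{5}$$
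Take uniformly shifted periodic paths whose average costs tend to $e$. Their laws are tight, and by (4) and (5) every limit is a stationary law on $Z$. Thus such a law exists.

Next introduce the left and right fields
$$x_j=\sum_{i\ge1}r^ib_{j-i},\qquad y_j=\sum_{i\ge1}r^ib_{j+i}.$$
They satisfy $x_{j+1}=r(x_j+b_j)$ and $y_j=r(y_{j+1}+b_{j+1})$. With $h=K\mu$ we have $z_j=h-x_j-b_j-y_j$. Put
$$g(a)=\phi(a)+a^2/2-ha,\qquad H(x,a,y)=g(a)+a(x+y)+xy .$$

**Lemma 2.** *There is a continuous function $U$ with the following properties for all $b\in Z$ and all $j$.*

*(i) The pair $(x_j,b_j)$ minimizes $H(x,a,y_j)-U(x)$ over $(x,a)\in\mathbb R^2$. In particular $z_j=\phi'(b_j)$ when $b_j\ne0$.*

*(ii) If $b_j>0$ and $b_{j+1}=0$, then $rx_j\le y_j$.*

*Proof.* Let $U(x)=W\{x/r-\mu/(1-r)\}-x^2/2+hx$. Substituting $v_{j-1}=x/r-\mu/(1-r)$ in Lemma 1 gives, for a constant $e_0$,
$$g(a)+xa-e_0+U\{r(x+a)\}-U(x)\ge0\qquad\text{for all }x,a,\tag{6}$$
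with equality at each $(x_j,b_j)$.

Start from an arbitrary $x$ and apply $b_j,b_{j+1},\dots$. The state at site $i$ is $x_i+r^{i-j}(x-x_j)$. Sum (6) along these states, subtract the corresponding equalities, and let the number of terms tend to infinity. By continuity of $U$,
$$U(x)-U(x_j)\le(x-x_j)(b_j+y_j).\tag{7}$$
At site $j+1$, (7) gives $U\{r(x+a)\}-U(x_{j+1})\le(x+a-x_j-b_j)y_j$. Inserting this in (6) and subtracting the equality at $(x_j,b_j)$ proves (i).

For (ii), start from $x_j$ and apply $(0,b_j)$ in place of $(b_j,0)$. The state at site $j+2$ increases by $r(1-r)b_j$, and $b_{j+2}+y_{j+2}=y_j/r^2$. By (6) and (7),
$$0\le-(1-r)x_jb_j+(1-r)b_jy_j/r.\qquad\square$$

**Lemma 3.** *Suppose that (a) $\gamma(1+\lambda_2)<1$, or (b) $\mu\ge C_0(1-r)$ for a sufficiently large $C_0=C_0(\gamma,\lambda_2)$. Then every nonzero coordinate of a ground state is at least $\gamma$. Under (b), also $|z_j|<1$ whenever $b_j=0$.*

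*Proof.* (a) The function $g$ is strictly concave on $(0,\gamma)$ and on $(-\gamma,0)$. By Lemma 2(i), nonzero coordinates satisfy $|b_j|\ge\gamma$ and $z_j=\lambda_2b_j$. By (3), $z/\mu$ solves (1) with $w_j=1\{b_j\ne0\}$. Hence $z>0$, and the nonzero coordinates are positive.

(b) Put $\omega_j=v_j+\tau/(1+r)$ and $m=\mu-\tau/K$. Then $\omega_j=r\omega_{j-1}+b_j-m$, and
$$R_j=c_j^*-e^*+W^*(\omega_j)-W^*(\omega_{j-1}),\qquad c_j^*=\chi(b_j)+\kappa\omega_j^2/2.\tag{8}$$
Here $W^*(\omega_j)=W(v_j)+\tau rv_j$, and $e^*\ge0$ is the infimum of the average of $c^*_j$ over periodic paths.

Suppose first that $m\ge t$, or equivalently $\bar b:=\mu/(1+\lambda_2/K)\ge t$. By (2), $\phi(a)-\lambda_2\bar ba$ is minimized at $\bar b$. Repeat the derivation of (8) with $\lambda_2\bar b$ in place of $\tau$, subtracting this minimum from the cost. The new cost is nonnegative and vanishes on the constant path $b_j=\bar b$, $\omega_j=0$, so the new $e^*$ is zero. Along a ground state the costs telescope to a finite sum. Hence $\omega_j\to0$ in both directions, and the sum is zero. Thus $b\equiv\bar b$, and the lemma holds.

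Now let $0<m<t$. From any $\omega\in[-t/2,t/2]$, one of the choices $b=0$ and $b=t$ keeps the next state in that interval. Summing (8) along such a path gives
$$e^*\le\kappa t^2/8.\tag{9}$$
For $C_0\ge2$ we have $m\ge\mu/2$, so $\eta:=\sqrt{\kappa/m}\le2/\sqrt{C_0}$ is as small as we wish. Below, $C$ depends only on $\gamma$ and $\lambda_2$. Let $N=\lceil\eta/\kappa\rceil$. For small $\eta$ we have $\eta\le\kappa N\le2\eta$, $Nm\ge1/\eta$ and $r^N\ge1/2$. We use the identity
$$\sum_{j=i+1}^lb_j=(l-i)m+\omega_l-\omega_i+(1-r)\sum_{j=i}^{l-1}\omega_j.\tag{10}$$

*Step 1: $W^*$ oscillates by at most $C\eta$ on $[-t,t]$.* From any point of this interval, take $N$ steps with $b_j\in\{0,t\}$ that stay in it. By (10), the number $k$ of nonzero steps is at least $1/(2t\eta)$. Adding a common amount of size at most $4t/k$ to these steps makes the path end at any prescribed point of $[-t,t]$. Each state moves by at most $4t$. By (2), the total of $c_j^*$ is at most $C/k+C\kappa N\le C\eta$. Summing (8) proves the claim.

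*Step 2: ground states have small local cost.* Let $b\in Z$. By (9), a step with $|\omega_j|>t$ has $c_j^*-e^*\ge3\kappa t^2/8$. Since $W^*(\omega_j)$ is bounded, the states visit $[-t,t]$ infinitely often in both directions. Sum (8) between the last visit before $I=\{0,\dots,3N-1\}$ and the first visit after it. Step 1 and (9) give
$$\sum_{j\in I}\{\chi(b_j)+\kappa\omega_j^2/2\}\le(3N+1)e^*+C\eta\le C\eta.\tag{11}$$
By the Cauchy–Schwarz inequality, also $\kappa\sum_{j\in I}|\omega_j|\le C\eta$.

*Step 3: $z_0$ is close to $\tau$.* By (11), the first and last thirds of $I$ contain sites $i$ and $l$ with $|\omega_i|,|\omega_l|\le C$. For these sites the sum in (10) is at least $1/\eta-C$. By (2) and (11), coordinates $b_j\le\gamma$ contribute at most $C\eta$ to it. Hence $b_k>\gamma$ for some $k\in I$, and then
$$|z_k-\tau|=\lambda_2|b_k-t|\le C\sqrt\eta .$$
By (3), $z_j-\tau=r(z_{j+1}-\tau)-\kappa\omega_j$. Iterating from $k$ down to $0$ gives $|z_0-\tau|\le C\sqrt\eta$.

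If $b_0\ne0$ and $b_0\le\gamma$, then $|b_0|\le C\eta$ by (11). This gives $|z_0|=|\phi'(b_0)|\ge1-C\eta$, which is impossible for small $\eta$ because $\tau<1$. Shift invariance completes the proof. □

**Lemma 4.** *Under the conditions of Lemma 3, take any two windows of equal length in any two ground states. Their numbers of nonzero coordinates differ by at most one. Consequently there is a single $\delta$ such that, under every stationary law on $Z$, the support has law $\pi_\delta$.*

*Proof.* Call a site selected if its coefficient is nonzero. Let $\Gamma$ be the set of pairs $(x_j,y_j)$ at selected sites of ground states. We may assume that it is nonempty. It is compact, lies in $[0,\infty)^2$, and is symmetric under exchange of the coordinates.

*Step 1: the two fields are oppositely ordered.* At a selected site, $b_j=(h-x_j-y_j)/(1+\lambda_2)$. Since $\rho\le\gamma/2$,
$$\min_aH(x,a,y)\le G(x,y):=\frac\gamma2-\frac{(h-x-y)^2}{2(1+\lambda_2)}+xy,$$
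with equality on $\Gamma$. For $(x,y)$ and $(\bar x,\bar y)$ in $\Gamma$, two applications of Lemma 2(i) give
$$G(\bar x,y)+G(x,\bar y)\ge G(x,y)+G(\bar x,\bar y).$$
The coefficient of $xy$ in $G$ is $\lambda_2/(1+\lambda_2)>0$. Therefore
$$(x-\bar x)(y-\bar y)\le0.\tag{12}$$

Let $x_-$ and $x_+$ be the least and greatest values of $x$ on $\Gamma$. By symmetry they are also the extreme values of $y$. By (12), both $(x_+,x_-)$ and $(x_-,x_+)$ lie in $\Gamma$. At a selected site define
$$A=x+b=\frac{h+\lambda_2x-y}{1+\lambda_2},\qquad B=y+b=\frac{h+\lambda_2y-x}{1+\lambda_2}.$$
These have the same extreme values $A_-\le A_+$, which satisfy
$$A_+-A_-=x_+-x_-,\qquad A_+>x_+,\qquad A_->0 .$$
The point $(x_+,x_-)$ has $A=A_+$, and it is the only point with $B=A_-$. If the next selected site lies $k$ places to the right and its quantities are marked by primes, then
$$x'=r^kA,\qquad y=r^kB'.\tag{13}$$

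*Step 2: the fields vary by at most a factor $r$.* We claim that
$$rx_+\le x_-,\qquad rA_+<A_-.\tag{14}$$
Take a site with fields $(x_+,x_-)$. If its right neighbor is not selected, the first inequality is Lemma 2(ii).

Otherwise (13) gives $x_-=rB'\ge rA_->0$, so every selected site has a successor. The successor of a site with $A=A_-$ has left field at most $rA_-$, whence $x_-\le rA_-$. Thus $x_-=rA_-$ and $B'=A_-$. The latter forces $x'=x_+$, so $x_+=rA_+$. It follows that $x_+-x_-=r(x_+-x_-)$, and hence $x_+=x_-$.

This proves the first inequality in both cases. The second follows from $A_+-A_-\le(1-r)x_+<(1-r)A_+$.

If $x_+=0$, each ground state has at most one selected site, and the assertion on windows is clear. So assume $x_+>0$. Then $x_->0$, and each selected site has a predecessor and a successor. The zero sequence is not in $Z$: otherwise Lemma 2(i) would give $g\ge0$, and no site with $x+y>0$ could be selected.

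*Step 3: passing to the successor preserves order.* To a selected site $j$ attach the number $\Theta=r^jB$. By (13), its successor has $\Theta'=r^jy$. Consider selected sites $j$ and $\bar\jmath$, possibly in different ground states. We claim that
$$\Theta\ge\bar\Theta\quad\Longrightarrow\quad j\le\bar\jmath\ \text{ and }\ \Theta'\ge\bar\Theta'.\tag{15}$$
The first conclusion follows from $rA_+<A_-$. If $j=\bar\jmath$, then $B\ge\bar B$, and (12) implies $y\ge\bar y$. If $j<\bar\jmath$, then $r^jy\ge r^{j+1}x_+\ge r^{\bar\jmath}\bar y$ by (14). This proves (15).

Let $j_0<\dots<j_q$ and $\bar\jmath_0<\dots<\bar\jmath_q$ be consecutive selected sites in two ground states. Shift the second so that $\bar\jmath_0=j_0+1$. Then $\Theta_0>\bar\Theta_0$ by (14), and iterating (15) gives $j_q\le\bar\jmath_q$. Therefore
$$j_q-j_0\le\bar\jmath_q-\bar\jmath_0+1.\tag{16}$$
A window of length $\ell$ with at most $k$ selected sites yields $k+1$ consecutive gaps of total length at least $\ell+1$. One with at least $k+2$ yields $k+1$ consecutive gaps of total length at most $\ell-1$. By (16), these cannot both occur.

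*Step 4: identification of the law.* All stationary laws on $Z$ now have the same support density $\delta$. The rest is the classical description of balanced sequences (Morse and Hedlund (1940)). Let $T_0=0$ and $T_{j+1}-T_j=w_j=1\{b_j\neq0\}$. The variable $T_k-T_j$ takes at most two consecutive values and has mean $(k-j)\delta$, so almost surely it differs from its mean by less than one. Hence
$$V_j=\sup_k\{T_k-T_j-(k-j)\delta\}$$
is a stationary sequence in $[0,1]$ with $V_{j+1}=V_j+\delta-w_j$. For irrational $\delta$, $V_0$ is uniform. For $\delta$ with reduced denominator $q$, it is uniform on $\{0,1/q,\dots,(q-1)/q\}$. In both cases $w$ has law $\pi_\delta$. □

**Proof of Theorem 1.** Given $s$, choose $\gamma<1/(1+\lambda_2)$ and $\mu=s\sqrt\gamma$, so that Lemma 3(a) applies.

(i) For a stationary binary sequence $w$, put $b_j(w)=\mu w_ju_j(w)/\lambda_2$. This sequence has support $w$, and $z=\mu u$ by (1) and (3). From (4), (5) and $\rho\le\gamma/2$,
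$$0\le ER_0=E\tilde R_0\le\frac\gamma2E\{s^2u_0+w_0\}-e.\tag{17}$$
By Lemmas 2(i) and 3, every ground state has the form $b(w)$, and for a stationary law on $Z$ the right side of (17) is zero. Conversely, if the right side is zero, then $b(w)\in Z$ almost surely. By Lemma 4 the minimizing law is unique and Sturmian, so $D(s)$ is unique.

This argument uses only the conclusion of Lemma 3. Thus, under either condition of that lemma,
$$\text{the support of every stationary law on $Z$ has law }\pi_{D(\mu/\sqrt\gamma)}.\tag{18}$$

We need some regularity of $\Phi$. Iterate (1) from zero, and let $F_N(w)$ be the change in coordinate $0$ at iteration $N$. It depends on $\ell=2N-1$ consecutive letters, $|F_N|\le C\vartheta^N$, and $u_0=\sum_NF_N$.

Under $\pi_\delta$, a word of length $\ell$ is determined by which arc contains $V$, among the arcs cut out by $0,-\delta,\dots,-\ell\delta$ modulo one. Between consecutive fractions with denominators at most $\ell$, the words on the arcs are fixed, and the arc lengths are affine in $\delta$ with slopes at most $\ell$ in size. So $\Phi_N(\delta)=E_{\pi_\delta}F_N$ is continuous and piecewise affine, with breaks only at those fractions. Its slope is at most $CN^2\vartheta^N$ in size and has total variation at most $CN^4\vartheta^N$.

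Hence $\Phi=\sum_N\Phi_N$ is Lipschitz, and uniqueness of the minimizer makes $D$ continuous. Comparing the minimizers of $\Phi(\delta)+\nu\delta$ at two values of $\nu=s^{-2}$ shows that $D$ is nondecreasing.

(ii) Clearly $D(s)\to0$ as $s\to0$. By (1), $u_0(w)\ge\bar u:=(1/K+1/\lambda_2)^{-1}$, strictly if $w_0=0$, and with equality if $w\equiv1$. So $\Phi$ is minimized only at $1$, and $D(s)\to1$ as $s\to\infty$. Every $\delta\in(0,1)$ is therefore a value of $D$. Thus $\Phi$ has a supporting line at every interior point and is convex.

Differentiate $\sum_N\Phi_N$ term by term. Near $\delta=0$, a fixed window contains at most one $1$, at each position with probability $\delta$. Hence $\Phi'(0+)=\sum_j(u_j-K)$, where $u$ solves (1) with a single $1$ at the origin. That solution is $u_j=K-Kr^{|j|}/(1+\lambda_2)$, so $\Phi'(0+)=-K^2/(1+\lambda_2)=-s_0^{-2}$.

Likewise $\Phi'(1-)=-\sum_j(u_j-\bar u)$ for a single $0$ at the origin. Let $f$ be the column at the origin of $(\Sigma^{-1}+I/\lambda_2)^{-1}$ on $\mathbb Z$. Then $\sum_jf_j=\bar u$, and Fourier inversion gives
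$$f_0=\{(1/K+1/\lambda_2)(K+1/\lambda_2)\}^{-1/2}.$$
The solution is $u_j=\bar u+\bar uf_j/(\lambda_2-f_0)$, so $\Phi'(1-)=-\bar u^2/(\lambda_2-f_0)=-s_1^{-2}$. Convexity proves (ii).

(iii) The values $0$ and $1$ are covered by (ii). Let $D(s)=k/q\in(0,1)$ and $\nu=s^{-2}$. By Lemma 4, either no window of length $q$ in a ground state has more than $k$ selected sites, or none has fewer than $k$.

Consider the first case. On the compact set $\{w_1+\dots+w_q>k\}$ we have $b(w)\notin Z$. So there is an $N$ for which $\sum_{|j|\le N}(R_j+\tilde R_j)$ is bounded away from zero on that set. Under $\pi_\delta$ the set has probability at least $(\delta-k/q)_+$. By (17), for some $c'>0$,
$$\Phi(\delta)+\nu\delta-\Phi(k/q)-\nu k/q\ge c'(\delta-k/q)_+\qquad\text{for all }\delta .$$
Hence $k/q$ remains optimal when $\nu$ is decreased slightly. In the second case it remains optimal when $\nu$ is increased slightly.

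(iv) The measure $\Phi''=\sum_N\Phi_N''$ is concentrated on the rationals. Its mass on reduced denominators greater than $q$ is at most $C\sum_{N>q/2}N^4\vartheta^N\le C'\vartheta^{q/3}$. In the variable $\nu$, the plateau at $\delta\in(0,1)$ has length $\Phi''(\{\delta\})$. Removing from $[s_1^{-2},s_0^{-2}]$ the plateaus with denominators at most $q$ therefore leaves at most $q^2$ intervals, of total length at most $C'\vartheta^{q/3}$. For every $a>0$, the sum of the $a$th powers of their lengths tends to zero. This proves (iv).

(v) Here $m/t=s\sqrt{\lambda_2}-\lambda_2/K$, which is positive for $r$ near one. If $m\ge t$, then $s\ge s_1$ and $D(s)=1$. If $0<m<t$, then by (2), (8) and (9) a stationary ground state satisfies
$$\lambda_2Ew_0(b_0-t)^2+\kappa E\omega_0^2\le\kappa t^2/4 .$$
Since $Eb_0=m+(1-r)E\omega_0$, we obtain $|D(s)-m/t|\le(1-r)/2+\sqrt{\kappa/(4\lambda_2)}$, which tends to zero. □

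**Proof of Theorem 2.** Let $\xi=X'\varepsilon/n$. By (A2) and $p\ge d\to\infty$, with probability tending to one
$$\|\xi\|_\infty\le\tau/2,\qquad\|\xi_{\mathcal O}\|^2\le d/\sqrt{\log p}.$$
We argue deterministically along any sequence of data satisfying these bounds.

*Step 1: reduction to the population criterion.* Put $\Delta=\hat\beta-\beta^o$ and $Q=X'X/n-\Sigma$. The inequalities $M(\hat\beta)\le M(\beta^o)$ and $|\xi_j\hat\beta_j|\le\phi(\hat\beta_j)/2$ give $\sum_j\phi(\hat\beta_j)=O(d)$. Thus $\|\Delta\|_1+\|\Delta\|^2=O(d)$.

Splitting vectors into blocks of $d$ entries of decreasing magnitude shows that
$$|a'Qb|\le\zeta_n\big(\|a\|+\|a\|_1/\sqrt d\big)\big(\|b\|+\|b\|_1/\sqrt d\big).$$
Consequently
$$\Delta'Q\Delta=o(d),\qquad\max_{|J|\le d}\|(Q\Delta)_J\|^2=o(d).\tag{19}$$

Extend $e$ to negative levels by symmetry. The average cost of a fixed periodic sequence $b$ is $K\mu^2/2$ plus an affine function of $\mu$. So $e$ is continuous. Moreover, for each $\eta>0$, finitely many periodic sequences suffice to come within $\eta$ of $e(\mu)$ for all $\mu_*\le|\mu|\le\mu^*$.

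By (A3), $\mathcal O$ consists of $o(d)$ runs. For fixed $L$, cut it into blocks of $L$ consecutive sites, omitting $o(d)$ sites. On each block use a periodic sequence suited to the first value of $\beta^o$ there, and elsewhere use $\beta^o$. The correlations are summable and $\beta^o$ has total variation $o(d)$, so the resulting vector $b$ satisfies
$$\tfrac12(b-\beta^o)'\Sigma(b-\beta^o)+\sum_j\phi(b_j)\le\sum_{j\in\mathcal O}e(\beta^o_j)+d(\eta+C_\eta/L)+o(d).$$
It is bounded and supported in $\mathcal O$, so its terms involving $Q$ and $\xi$ are $o(d)$.

Now put $v_j=\sum_{i\ge0}r^i\Delta_{j-i}$ and $\tilde v_j=\sum_{i\ge0}r^i\Delta_{j+i}$ for $j\in\mathbb Z$. Then $\Delta'\Sigma\Delta=\kappa\sum_jv_j^2=\kappa\sum_j\tilde v_j^2$. Use $M(\hat\beta)\le M(b)$, together with (19), $\xi_{\mathcal O}'\Delta_{\mathcal O}=o(d)$, and $|\xi_j\hat\beta_j|\le\phi(\hat\beta_j)/2$ off $\mathcal O$. Letting $L\to\infty$ and then $\eta\to0$ gives
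$$\sum_{j\in\mathcal O}\Big\{\phi(\hat\beta_j)+\frac\kappa2v_j^2\Big\}+\frac12\sum_{j\notin\mathcal O}\{\phi(\hat\beta_j)+\kappa v_j^2\}\le\sum_{j\in\mathcal O}e(\beta^o_j)+o(d).\tag{20}$$
The same inequality holds with $\tilde v$.

The residual correlations are
$$\hat z_j=X_j'(Y-X\hat\beta)/n=-(v_j+\tilde v_j-\Delta_j)-(Q\Delta)_j+\xi_j.\tag{21}$$
At selected sites the KKT conditions give
$$|\hat z_j|=(1-|\hat\beta_j|/\gamma)_++\lambda_2|\hat\beta_j|.\tag{22}$$

*Step 2: local limits are ground states.* View $(\beta^o,\hat\beta,v,\tilde v,\hat w,\hat z)$ from a uniformly chosen site of $\mathcal O$. These random sequences are tight in the product topology. Pass to any subsequence along which they converge in law.

By (A3), the limit is stationary and its first component is a random constant $\mu$. Denote the other components by $(b,v,\tilde v,w,z)$. Given $\mu$, the pair $(v,b)$ is a stationary path, and so is the reversal of $(\tilde v,b)$.

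By (20) and Fatou's lemma, $Ec_0\le Ee(\mu)$. By (5), $E(c_0\mid\mu)\ge e(\mu)$. Equality follows, and likewise for the reversed path. Hence, given $\mu$, the sequence $\operatorname{sgn}(\mu)b$ is a stationary ground state at level $|\mu|$. By (19) and (21), $z$ is the sequence associated with $b$ in (3). Equality also forces, in (20),
$$\sum_{j\notin\mathcal O}\{\phi(\hat\beta_j)+v_j^2+\tilde v_j^2\}=o(d).\tag{23}$$

*Step 3: supports converge.* Clearly $w_0=0$ implies $b_0=0$. Under (A4a), every nonzero $|\hat\beta_j|$ is at least $\gamma$, so the converse holds too. Under (A4b), $w_0=1$ and $b_0=0$ would give $|z_0|=1$ by (22), contrary to Lemma 3.

Thus $w$ is the support of $b$. By (18), its conditional law is $\pi_{D(|\mu|/\sqrt\gamma)}$. Since $\pi_{D(s)}(\alpha)$ is continuous in $s$, the first assertion holds along the subsequence.

*Step 4: false selections.* By (23), only $o(d)$ sites outside $\mathcal O$ have $|\hat\beta_j|\ge\gamma/4$. Any other false selection has $|\hat z_j|\ge3/4$ by (22). Since $|\xi_j|<1/2$, (21) then requires
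$$|v_j+\tilde v_j-\Delta_j|\ge1/8\qquad\text{or}\qquad|(Q\Delta)_j|\ge1/8 .$$
By (23) and (19), only $o(d)$ sites outside $\mathcal O$ satisfy either inequality. Hence $S_0=o(d)$.

Every subsequence has a further subsequence along which both conclusions hold, which proves the theorem. □
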